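\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Find}{\operatorname{Find}}
\newcommand{\red}{\operatorname{red}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Listing Optimal Coalition Outcomes]{Listing All Optimal Coalition Outcomes\\ in the School Choice Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aksoy et al.\ showed that a coalition of consenting students can make the Student Optimal Stable Mechanism (SOSM) return the outcome of the Efficiency Adjusted Deferred Acceptance Mechanism (EADAM), and that trading cliques reach every efficient improvement of SOSM. We show how to list \emph{all} the undominated improvements that the consenting students can bring about. Suppose that there are $n$ students and $m$ schools, that preferences and priorities are strict, and that $k$ students refuse consent. Then the first $N$ of these outcomes can be listed in time $(k!)^2N^2(mn)^{O(1)}$, and a second procedure lists them with delay $(k!)^2m^{O(\log m)}n^{O(1)}$. When $k$ is unrestricted, it is coNP-complete to decide whether the EADAM outcome is the only one, and under the Exponential Time Hypothesis the factor $(k!)^2$ cannot be replaced by $2^{o(k)}$. When everyone consents, we obtain the bound $N^2(mn)^{O(1)}$ even if student preferences contain ties. School capacities are arbitrary in all our algorithms.
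\end{abstract}

\maketitle

\section{Introduction}
\label{S:Introduction}

Many school districts assign seats with the Student Optimal Stable Mechanism (SOSM) \cite{AbSo03,GaSh62}. Its outcome respects all priorities, but it can often be improved for some students at no cost to the others. Any such improvement overrides somebody's priority. Kesten's Efficiency Adjusted Deferred Acceptance Mechanism (EADAM) \cite{Ke10} therefore asks students for their consent, and computes one improvement that overrides only the priorities of those who give it.

A district may have good reasons to look at the other improvements too. Some of them can help many more students than EADAM does \cite{KnOr25}. Under partial consent, one of them may be Pareto efficient when the EADAM outcome is not \cite{OrAr26}. Aksoy, Azzam, Coppersmith, Glass, Karaali, Zhao and Zhu \cite{Ak11} proposed that the district generate all the alternatives and then choose among them. Their two main results support this proposal. For every set of consenting students, the EADAM outcome is the outcome of SOSM under a suitable coalition \cite[Thm.~2.8]{Ak11}. Furthermore, every efficient improvement of SOSM is reached by some sequence of trading cliques \cite[Prop.~3.6]{Ak11}.

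The first of these results produces one coalition outcome. The second gives no control over the search, since exponentially many sequences of cliques may end at the same matching. Aksoy et al.\ point out that running through all coalitions could be very expensive. In this paper we ask when the complete list can be produced at a cost that is polynomial in its length and in the size of the problem.

In \S\ref{S:Listing} we prove our main theorem. For strict preferences and any set of consenting students, we list all undominated coalition outcomes together with the reports that produce them. The cost is polynomial in the size of the problem and the number of outcomes listed, multiplied by a factor that depends only on the number of students who \emph{refuse} consent. A second procedure has cost linear in the number of outcomes, with a further factor that is quasi-polynomial in the number of schools. The list always contains the EADAM outcome, and under full consent it consists of all efficient improvements of SOSM.

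In \S\ref{S:Hardness} we show that some such factor is unavoidable unless $\mathrm P=\mathrm{NP}$, because in general it is hard even to decide whether the list has a second entry. In \S\ref{S:Ties} we allow ties in student preferences, and show that under full consent the list can still be produced at polynomial cost. We know of no published bound polynomial in the input and the output for these problems, even for strict preferences and full consent.

\subsection{Notation and basic terms}
\label{SS:Notation}

There is a set $I$ of $n$ students and a set $S$ of $m\ge2$ schools. Each school has a capacity, and the capacities add up to at least $n$. The option of staying unassigned, when present, is treated as a school with $n$ seats. A {\bf matching} $M$ gives each student $i$ a school $M[i]$ and respects the capacities.

Student $i$ has a preference order $\succeq_i$ on $S$, with strict part $\succ_i$. Her {\bf ranking function} $\phi_i$ takes the value $1$ on her best indifference class, $2$ on the next one, and so on. Each school has a strict priority order on $I$. \emph{Preferences are strict everywhere except in \S\ref{S:Ties}.}

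We write $M'\succeq M$, and say that $M'$ {\bf weakly dominates} $M$, if $M'[i]\succeq_i M[i]$ for every $i$. If some student strictly prefers $M'$ as well, then $M'$ {\bf dominates} $M$. A matching that no matching dominates is {\bf efficient}.

Student $i$ {\bf desires} $s$ at $M$ if $s\succ_i M[i]$. The matching $M$ {\bf violates her priority} if a school that she desires has a student of lower priority than hers. A matching is {\bf stable} if it violates nobody's priority and every desired school is full. SOSM returns, in polynomial time, a stable matching that weakly dominates every stable matching \cite{GaSh62}. We write $M_0$ for its outcome under the true preferences, and $q_s$ for the number of students that $M_0$ assigns to $s$.

Throughout, $W\subseteq I$ is the set of {\bf consenting} students, and $k=|I\setminus W|$.

\begin{definition}
\label{D:Coalition}
A matching $M$ is a {\bf coalition outcome} for $W$ if $M\succeq M_0$ and SOSM returns $M$ for some profile of strict reports in which every student outside $W$ is truthful. It is {\bf optimal} if no coalition outcome for $W$ dominates it. All comparisons use the true preferences. We write $\E(W)$ for the set of optimal coalition outcomes.
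\end{definition}

In the language of \cite{Ak11,Hu06}, the accomplices are drawn from $W$. We put no restriction on the form of the lists that they submit.

\subsection{Background}
\label{SS:Background}

Coalitions with accomplices were introduced by Huang \cite{Hu06} for the marriage problem, and were carried over to school choice in \cite{Ak11}. Bando \cite{Ba14} proved that the EADAM outcome with full consent is supported by a strictly strong Nash equilibrium of SOSM.

Call a matching {\bf admissible} if it weakly dominates $M_0$ and violates the priority of no student outside $W$. We write $\A$ for the set of admissible matchings. The only fact that we need about EADAM is the following.

\begin{theorem}[Kesten \cite{Ke10}; Tang and Yu \cite{TaYu14}]
\label{T:EADAM}
The EADAM outcome for the consent set $W$ is admissible, and no admissible matching dominates it.
\end{theorem}

Dur, Gitmez and Y\i lmaz \cite{DGY19}, building on the improvement cycles of Erdil and Ergin \cite{ErEr08}, showed that the undominated admissible matchings are exactly the outcomes of a class of cycle algorithms. This is the closest earlier description of the set that we list. Like the clique method of \cite{Ak11}, it obtains each matching from a suitable sequence of choices, and does not bound the work needed to find them all.

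For house allocation with ties, Krysta, Manlove, Rastegari and Zhang \cite{KMRZ14} list the efficient matchings by running through all $n!$ orders of the agents. Abraham, Cechl\'arov\'a, Manlove and Mehlhorn \cite{ACMM04} decide in linear time whether a strict house allocation problem has only one efficient matching. The natural listing method, which fixes assignments one at a time, meets an obstacle: it is NP-complete to decide whether a given agent receives a given object in some efficient matching \cite{SaSe15}.

\subsection{Measuring the cost of a list}
\label{SS:Cost}

The set $\E(W)$ can be exponentially large, so we use the output-sensitive measures of \cite{JYP88}. A {\bf listing procedure} outputs each member of a set exactly once. It has {\bf incremental time} $t(N)$ if, for every $N\ge1$, within time $t(N)$ it has either produced more than $N$ outputs or finished. It has {\bf delay} $t$ if it spends time at most $t$ before the first output, between consecutive outputs, and after the last one.

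Our procedures generate new solutions from those already found, a familiar scheme in enumeration (see, for instance, \cite{CoUn19}). They keep the solutions found in a search tree, so a repetition is recognized in time $(mn)^{O(1)}$.

\section{Listing the optimal coalition outcomes}
\label{S:Listing}

Here is our main theorem.

\begin{theorem}
\label{T:Main}
Suppose that preferences and priorities are strict. Let $W$ be any consent set, let $k=|I\setminus W|$, and put
\[ \tau=\min\{(k!)^2,\ (k+1)^m\}. \]
The members of $\E(W)$, each with a profile of reports that produces it, can be listed
\begin{enumerate}
\item[(a)] in incremental time $\tau N^2(mn)^{O(1)}$, and
\item[(b)] by a second procedure, with delay $\tau\, m^{O(\log m)}n^{O(1)}$.
\end{enumerate}
The implied constants are absolute. The list contains the EADAM outcome for $W$. If $W=I$, then $\tau=1$ and the list consists of all efficient matchings that weakly dominate $M_0$.
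\end{theorem}

In \S\ref{SS:Admissible} we identify $\E(W)$ with the set of undominated admissible matchings. In \S\ref{SS:Cells} we find partial descriptions of such a matching that no admissible improvement can destroy. In \S\ref{SS:Refusers} we show how to find a matching that fits a given description; this is the source of the factor $\tau$. The two procedures are described in \S\ref{SS:First} and \S\ref{SS:Second}.

\subsection{Coalitions and admissible matchings}
\label{SS:Admissible}

We begin with a standard observation:
\begin{equation}
\label{E:Enrolment}
\text{if $M\succeq M_0$, then $M$ assigns exactly $q_s$ students to each school $s$.}
\end{equation}
Indeed, a school that receives a new student is desired at $M_0$, so it is full at $M_0$. Thus no enrollment increases. Since the total is $n$, none decreases.

The next proposition uses the familiar device of ranking one's intended school first.

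\begin{prop}
\label{P:Coalition}
The set $\E(W)$ consists of the admissible matchings that no admissible matching dominates. SOSM returns a given $M\in\E(W)$ when each $i\in W$ moves $M[i]$ to the top of her list.
\end{prop}

\begin{proof}
A coalition outcome is stable for the reported preferences, and the students outside $W$ are truthful. So it is admissible.

Conversely, let $M$ be admissible, and let each $i\in W$ move $M[i]$ to the top. Under these reports the students in $W$ desire nothing, and $M$ violates the priority of no other student. A school desired at $M$ by a truthful student is also desired at $M_0$, so by \eqref{E:Enrolment} it is full at $M$. Hence $M$ is stable for the reports, and the new SOSM outcome $M'$ weakly dominates $M$ with respect to them. This gives $M'[i]=M[i]$ for $i\in W$, and so $M'\succeq M$ for the true preferences.

Every admissible matching is therefore weakly dominated by a coalition outcome. It follows that the two sets have the same undominated members, and that $M'=M$ when $M$ is one of them.
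\end{proof}

Together with Theorem \ref{T:EADAM}, this proves everything in Theorem \ref{T:Main} except the two running times.

As an illustration we take the problem $SCP_2$ of \cite{Ak11}, in which every school has one seat:
\[ \begin{array}{ccc}
i_1: s_2 \succ s_5 \succ s_4 \succ s_3 \succ s_1 & \quad & s_1:i_3 \succ i_2 \succ i_4 \succ i_1 \succ i_5\\
i_2: s_2 \succ s_5 \succ s_4 \succ s_1 \succ s_3 && s_2: i_4 \succ i_5\succ i_1 \succ i_2 \succ i_3\\
i_3: s_5 \succ s_2 \succ s_1 \succ s_3 \succ s_4 && s_3: i_2 \succ i_3 \succ i_4 \succ i_5 \succ i_1\\
i_4: s_4 \succ s_1 \succ s_2 \succ s_3 \succ s_5 && s_4: i_1 \succ i_2 \succ i_3 \succ i_5 \succ i_4\\
i_5: s_5 \succ s_4 \succ s_2 \succ s_3 \succ s_1 && s_5: i_1 \succ i_2 \succ i_5 \succ i_3 \succ i_4
\end{array}\]
Listing the schools of $i_1,\dots,i_5$ in order, we have $M_0=(s_5,s_4,s_1,s_2,s_3)$. Its efficient improvements are
\[ M_a=(s_2,s_5,s_1,s_4,s_3),\qquad M_b=(s_5,s_2,s_1,s_4,s_3),\qquad M_c=(s_2,s_4,s_5,s_1,s_3). \]
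They violate the priorities of $\{i_5\}$, $\{i_1,i_5\}$ and $\{i_2,i_5\}$, respectively. Here $\E(\{i_5\})=\{M_a\}$, while $\E(\{i_2,i_5\})=\{M_a,M_c\}$.

We next recall the trading cliques that preserve admissibility (cf.\ \cite{DGY19,ErEr08}).

\begin{definition}
Let $M$ be admissible. A student is a {\bf claimant} of $s$ at $M$ if she desires $s$ and no student outside $W$ with higher priority at $s$ desires $s$. The directed graph $\Gamma_M$ has vertex set $S$, and has an edge $s\to M[i]$ for each claimant $i$ of $s$. We call $M$ {\bf acyclic} if $\Gamma_M$ has no directed cycle.
\end{definition}

Given a simple cycle of $\Gamma_M$, choose for each of its edges $s\to t$ a claimant of $s$ who attends $t$, and move her to $s$. The new matching dominates $M$. It is also admissible. For if a student outside $W$ now desires $s$, then she desired it at $M$, so both the old students of $s$ and any newly arrived claimant have higher priority than she does.

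Each such trade lowers the sum of the students' ranks. After at most $mn$ trades, chosen by any fixed rule, we reach an acyclic admissible matching $M^+\succeq M$. In particular, every member of $\E(W)$ is acyclic.

\subsection{Descriptions that survive improvement}
\label{SS:Cells}

The students at a school that nobody desires cannot be helped by any improvement. This observation underlies the hopeless students of \cite{Ak11} and the underdemanded schools of \cite{TaYu14}. We use a recursive form of it, in which the priority order of a school is read one position at a time.

Let $M$ be admissible, and let $i$ be the student in position $p$ of the priority order of $s$. Position $p$ of $s$ has one of three {\bf types} at $M$:
\begin{itemize}
\item it is {\bf blocked} if a student outside $W$ in an earlier position desires $s$;
\item it is {\bf quiet} if it is not blocked and $M[i]\succeq_i s$;
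\item it is {\bf claiming} if it is not blocked and $i$ desires $s$, that is, if $i$ is a claimant of $s$.
\end{itemize}
The first student outside $W$ who desires $s$ is a claimant. So a position of $s$ is blocked exactly when an earlier claiming position belongs to a student outside $W$.

We also introduce an auxiliary symbol $*$ with an arbitrary fixed order of the students, and we declare all its positions to be claiming. Put $S^*=S\cup\{*\}$.

\begin{definition}
\label{D:Cell}
Let $M$ be admissible and acyclic. For $s\in S^*$ and $0\le p\le n$ we define the {\bf cell} $B_M(s,p)\subseteq\A$ as follows. Put $B_M(s,0)=\A$. If $i$ is in position $p\ge1$ of $s$ and $t=M[i]$, put
\[ B_M(s,p)=\begin{cases}
B_M(s,p-1) & \text{if the position is blocked},\\
B_M(s,p-1)\cap\{X: X[i]\succeq_i s\} & \text{if it is quiet},\\
B_M(s,p-1)\cap B_M(t,n)\cap\{X: X[i]=t\} & \text{if it is claiming}.
\end{cases}\]
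We also define sets of schools $T_M(s,p)$. Put $T_M(s,0)=\emptyset$. At a claiming position put $T_M(s,p)=T_M(s,p-1)\cup\{t\}\cup T_M(t,n)$, and at any other position put $T_M(s,p)=T_M(s,p-1)$.
\end{definition}

To see that the recursion is well founded, order $S^*$ so that $*$ comes last and $t$ precedes $s$ for every edge $s\to t$ of $\Gamma_M$. Then order the pairs $(s,p)$ lexicographically. Inductions on $(s,p)$ refer to this order. One such induction shows immediately that $M\in B_M(s,p)$ and that
\begin{equation}
\label{E:Nested}
B_M(s,p)\subseteq B_M(t,n)\qquad\text{for all }t\in T_M(s,p).
\end{equation}
Note also that $B_M(*,n)=\{M\}$.

Cells have two useful properties. A cell can be recovered from any acyclic matching in it, and an admissible improvement never leaves it.

\begin{prop}
\label{P:Cells}
Let $M$ be admissible and acyclic, and let $X\in B_M(s,p)$.
\begin{enumerate}
\item If $X$ is acyclic, then $B_X(s,p')=B_M(s,p')$ and $T_X(s,p')=T_M(s,p')$ for all $p'\le p$.
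\item If $X'$ is admissible and $X'\succeq X$, then $X'\in B_M(s,p)$.
\end{enumerate}
\end{prop}

\begin{proof}
We first check that each of the first $p$ positions of $s$ has the same type at $X$ as at $M$, and that the students in the claiming ones have the same schools. Read the positions in order. Whether a position is blocked is determined by the types of the earlier ones. If it is not blocked, the condition imposed in Definition \ref{D:Cell} determines its type, and also the student's school when the position is claiming.

Part (1) now follows by induction on $(s,p)$. The recursions for $X$ and for $M$ take the same step at $(s,p)$, and $X$ lies in each of the earlier cells of $M$ that appear in this step.

We prove (2) by induction on $(s,p)$, together with the following assertion:
\begin{equation}
\label{E:NoEntry}
\text{if $s\in S$, $i$ is in one of the first $p$ positions of $s$, and $X'[i]=s$, then $X[i]=s$.}
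\end{equation}
The case $p=0$ is trivial. Let $i$ be in position $p\ge1$. By induction $X'\in B_M(s,p-1)$, and \eqref{E:NoEntry} holds for the earlier positions.

Suppose that position $p$ is blocked at $M$. Then there is no new condition to check. By the first paragraph, applied to $X'$, the first $p-1$ positions have the same types at $X'$ as at $M$. So position $p$ is blocked at $X'$. Since $X'$ is admissible, $X'[i]\ne s$.

Suppose that the position is quiet. Then $X'[i]\succeq_i X[i]\succeq_i s$. So the new condition holds, and $X'[i]=s$ forces $X[i]=s$.

Suppose finally that it is claiming, with $t=M[i]=X[i]$. By induction for $(t,n)$ we have $X'\in B_M(t,n)$, and every student at $t$ under $X'$ is at $t$ under $X$. By \eqref{E:Enrolment} these two sets of students have the same size, so they are equal. Thus $X'[i]=t\ne s$, which proves both assertions.
\end{proof}

Applying (2) to the cell $B_M(*,n)=\{M\}$, we recover the known criterion (cf.\ \cite{DGY19}):

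\begin{cor}
\label{C:Acyclic}
An admissible matching belongs to $\E(W)$ if and only if it is acyclic.
\end{cor}

\subsection{Students who refuse consent}
\label{SS:Refusers}

An {\bf elementary condition} on a matching $X$ is one of the $2mn$ conditions $X[i]=s$ and $X[i]\succeq_i s$. A {\bf query} is a set of elementary conditions. Every cell is the set of admissible matchings that satisfy some query, and this query can be read off Definition \ref{D:Cell} in polynomial time. Hence intersections of cells are also given by queries.

\begin{theorem}
\label{T:Query}
Given a query, we can find an admissible matching that satisfies it, or decide that there is none, in time $\tau(mn)^{O(1)}$.
\end{theorem}

Guessing the schools of all the students outside $W$ would cost $m^k$. The idea is that one of these students can always be placed at one of only $k$ schools, which we can identify in advance.

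A {\bf subproblem} consists of a set $J\subseteq I\setminus W$ and, for each student $i$, a set $A_i$ of schools that she weakly prefers to $M_0[i]$. A {\bf solution} is a matching $X$ that has $X[i]\in A_i$ for all $i$ and violates the priority of no student in $J$. A student $j\in J$ is {\bf regular} if the following holds: whenever $s\notin A_j$ and $j$ prefers $s$ to some member of $A_j$, we have $s\notin A_i$ for every $i$ whose priority at $s$ is lower than that of $j$.

To {\bf fix} $j\in J$ at $s\in A_j$, we replace $A_j$ by $\{s\}$ and remove $j$ from $J$. In addition, for each $t\succ_j s$, we delete $t$ from $A_i$ for every $i$ whose priority at $t$ is lower than that of $j$. The solutions of the new subproblem are exactly the old solutions with $X[j]=s$. A regular student who remains in $J$ stays regular, because a school deleted from her set is also deleted from the sets of all students below her at that school.

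A {\bf partial assignment} gives each $i\in I\setminus J$ a school in $A_i$, and places at most $q_s$ students at each school $s$. Counted against the numbers $q_s$, it leaves exactly $|J|$ vacancies. If there is no partial assignment, then by \eqref{E:Enrolment} there is no solution. Otherwise, for $U\subseteq S$, let $g(U)$ be the largest number of vacancies that a partial assignment can leave in $U$. This number is computed by a minimum cost flow. The function $g$ is monotone, and $0\le g\le|J|$.

Call $s\in A_j$ a {\bf candidate} for $j\in J$ if
\[ g(U\cup\{s\})>g(U),\qquad\text{where } U=\{t\in A_j: t\succ_j s\}. \]
As we go down her list, $g$ can increase at most $|J|$ times. So each $j\in J$ has at most $|J|$ candidates.

\begin{prop}
\label{P:Candidate}
Suppose that $J\neq\emptyset$, that every student in $J$ is regular, and that the subproblem has a solution. Then some solution assigns some $j\in J$ to one of her candidates.
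\end{prop}

\begin{proof}
Choose a solution $X$ that minimizes $\sum_{j\in J}\phi_j(X[j])$. For $j\in J$ put $U_j=\{t\in A_j:t\succ_j X[j]\}$. Let $H$ be the directed graph on $S$ with an edge $X[i]\to s$ for each $i\notin J$ and each $s\in A_i\setminus\{X[i]\}$. Paths of length zero are allowed in what follows.

Suppose first that, for some $j\in J$, the set $V$ of schools reachable in $H$ from $U_j$ does not contain $X[j]$. Take a partial assignment $Y$ that leaves $g(U_j)$ vacancies in $U_j$. Give each $i\notin J$ the school $Y[i]$ if $X[i]\in V$, and the school $X[i]$ otherwise. Students of the first kind have $A_i\subseteq V$, so they stay in $V$. Students of the second kind stay outside $V$. We therefore have a partial assignment, and it leaves at least $g(U_j)$ vacancies in $U_j\subseteq V$. It also leaves a vacancy at $X[j]$, namely the seat of $j$. Hence $X[j]$ is a candidate for $j$, as required.

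Otherwise every $X[j]$ with $j\in J$ is reachable in $H$ from $U=\bigcup_{j\in J}U_j$. In particular $U\ne\emptyset$. We show that this contradicts the choice of $X$.

For $s\in U$, let $j_s$ be the student of highest priority at $s$ among those in $J$ who desire $s$. Some student $j\in J$ who desires $s$ has $s\in A_j$, so the regularity of $j_s$ gives $s\in A_{j_s}$. Form a graph $H'$ from $H$ by deleting the edges that end in $U$, and then adding an \emph{improving edge} $X[j_s]\to s$ for each $s\in U$.

Each $X[j]$ with $j\in J$ is still reachable from $U$ in $H'$, since we can start a path of $H$ at its last vertex in $U$. So every vertex of $U$ is reached from some vertex of $U$ by a walk in $H'$ that ends with an improving edge. As $U$ is finite, some improving edge lies on a closed walk, and hence on a simple cycle.

For each edge of this cycle, move a student who defines the edge from its tail to its head. These students are distinct, because they leave distinct schools. The resulting matching $X'$ has $X'[i]\in A_i$ for all $i$. No student in $J$ is worse off, and at least one is better off.

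It remains to check that $X'$ is a solution. Let $j\in J$ desire $s$ at $X'$. She desired $s$ at $X$, so the old students of $s$ have higher priority than she does. Let $i$ be a newcomer to $s$; clearly $i\neq j$. If $s\in U$, then $i=j_s$, who has higher priority than $j$. If $s\notin U$, then $s\notin A_j$ while $s\in A_i$, and $i$ has higher priority because $j$ is regular. So $X'$ is a solution with a smaller sum of ranks, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Query}]
Let $A_i$ consist of the schools $s\succeq_i M_0[i]$ that meet all the conditions of the query on $i$, and let $J=I\setminus W$. The solutions of this subproblem are exactly the matchings sought. We discard any subproblem that has an empty set $A_i$ or has no partial assignment.

Initially each nonempty $A_j$ is a singleton or an initial segment of the list of $j$. We first fix the students of $J$ whose initial sets are singletons. The other students of $J$ were regular at the start, and they remain so.

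While $J\ne\emptyset$, we branch over the at most $|J|^2$ ways of fixing a student of $J$ at one of her candidates. By Proposition \ref{P:Candidate}, a subproblem with a solution has a branch with a solution. When $J=\emptyset$, the subproblem is a bipartite flow problem. The search tree has depth at most $k$ and at most $(k!)^2$ leaves, which gives the time $(k!)^2(mn)^{O(1)}$.

For the other bound, guess for each school $s$ either a cutoff student outside $W$ or no cutoff. If there is a cutoff, forbid $s$ to all students below her, and require $X[j]\succeq_j s$ for all $j\notin W$ above her. If there is none, require $X[j]\succeq_j s$ for all $j\notin W$. A matching that meets these requirements violates the priority of no student outside $W$. Conversely, an admissible matching meets them when each cutoff is the first student outside $W$ who desires the school, if there is one. So it suffices to solve $(k+1)^m$ flow problems.
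\end{proof}

For a query $Q$, let $\Find(Q)$ be the matching $X^+$, where $X$ is supplied by Theorem \ref{T:Query}. If there is no such $X$, then $\Find$ returns nothing. By Corollary \ref{C:Acyclic}, $\Find$ only returns members of $\E(W)$. For a general query, $X^+$ need not satisfy $Q$. However, Proposition \ref{P:Cells}(2) gives:

\begin{cor}
\label{C:Find}
Let $C$ be an intersection of cells of some $M^*\in\E(W)$. If $C$ is the set of admissible matchings that satisfy $Q$, then $\Find(Q)$ returns a member of $C\cap\E(W)$.
\end{cor}

\subsection{Description of the first procedure}
\label{SS:First}

The first procedure combines cells taken from two known outcomes.

\begin{itemize}
\item \underline{Round 0}: Start a list with $M_1=M_0^+$, and output this matching.
\item \underline{Round $r$}, $r\ge1$: If the list $M_1,M_2,\dots$ has fewer than $r$ entries, stop. Otherwise compute $\Find(B\cap B'\cap E)$ for each cell $B$ of $M_r$, each cell $B'$ of one of $M_1,\dots,M_r$, and each elementary condition $E$. Whenever the result is new, append it to the list and output it.
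\end{itemize}

\begin{proof}[Proof of Theorem \ref{T:Main}(a)]
A matching has at most $(m+1)(n+1)$ cells. So, as long as the list has at most $N$ entries, the procedure has made at most $N^2(mn)^{O(1)}$ calls to $\Find$. This gives the running time.

Let $M^*\in\E(W)$. We show by induction on $(s,p)$ that every cell $B_{M^*}(s,p)$ contains a matching of the final list. This is clear if $p=0$ or if position $p$ is blocked.

Otherwise the cell has the form $B\cap B'\cap E$. Here $B=B_{M^*}(s,p-1)$, the set $B'$ is $\A$ or an earlier cell $B_{M^*}(t,n)$, and $E$ is an elementary condition. By induction each of $B$ and $B'$ contains a listed matching. By Proposition \ref{P:Cells}(1), each is a cell of that listed matching. So the procedure makes the query $B\cap B'\cap E$, and by Corollary \ref{C:Find} the result lies in $B_{M^*}(s,p)$.

Since $B_{M^*}(*,n)=\{M^*\}$, the matching $M^*$ is listed.
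\end{proof}

\subsection{Description of the second procedure}
\label{SS:Second}

To bound the delay, we use the cells of only one known outcome at a time, and we intersect more of them. Logarithmically many suffice, because the largest part of a description can be built first. The same idea is used to evaluate expressions with few registers \cite{SeUl70}.

Call the cell $B_M(s,p)$ {\bf principal} if $p=0$, or $p=n$, or $T_M(s,p)\ne T_M(s,p-1)$. The sets $T_M(s,p)\subseteq S$ increase with $p$, so $M$ has at most $(m+1)(m+2)$ principal cells. Put $d=2\lceil\log_2(m+2)\rceil$.

\begin{itemize}
\item \underline{Round 0}: Start a list with $M_1=M_0^+$.
\item \underline{Round $r$}, $r\ge1$: If the list has fewer than $r$ entries, stop. Otherwise output $M_r$. Compute $\Find(C\cap B\cap E)$ for each intersection $C$ of at most $d$ principal cells of $M_r$, each cell $B$ of $M_r$, and each elementary condition $E$. Append every new result to the list.
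\end{itemize}

\begin{proof}[Proof of Theorem \ref{T:Main}(b)]
Each round makes $m^{O(\log m)}n^{O(1)}$ calls to $\Find$, which gives the delay. It remains to show that a given $M^*\in\E(W)$ is listed.

All cells and types below are those of $M^*$, and we omit the subscript. Write $B(s)=B(s,n)$ and $R(s)=\{s\}\cup T(s,n)$. The \emph{children} of $s$ are the schools of the students in its claiming positions. Since $M^*$ is acyclic, $R(t)\subseteq R(s)\setminus\{s\}$ for every child $t$ of $s$. For $C\subseteq\A$ put
\[ Z(C)=\{t\in S^*: C\subseteq B(t)\}. \]
By \eqref{E:Nested}, $t\in Z(C)$ implies $R(t)\subseteq Z(C)$. We say that $C$ is \emph{hit} if it contains a matching of the final list.

\smallskip
\noindent\underline{Step 1}: \emph{Let $C$ be an intersection of at most $d$ principal cells, and let $C\cap B(s,p-1)$ be hit. If position $p$ of $s$ is claiming, assume that the school of its student lies in $Z(C)\cup T(s,p-1)$. Then $C\cap B(s,p)$ is hit.}

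A blocked position needs no argument. In the other cases, the assumption and \eqref{E:Nested} give
\[ C\cap B(s,p)=C\cap B(s,p-1)\cap E \]
for an elementary condition $E$. Let $M$ be a listed matching in $C\cap B(s,p-1)$. By Proposition \ref{P:Cells}(1), $B(s,p-1)$ is a cell of $M$, and the cells that form $C$ are principal cells of $M$. So the procedure makes this query, and Corollary \ref{C:Find} applies.

\smallskip
\noindent\underline{Step 2}: \emph{Let $C$ be an intersection of at most $c$ principal cells, and let $C$ be hit. Let $s\in S^*$, and suppose that $e=|R(s)\setminus Z(C)|<2^h$ for an integer $h\ge0$ with $c+2h\le d$. Then $C\cap B(s)$ is hit.}

We use induction on $e$. If $s\in Z(C)$, and in particular if $e=0$, there is nothing to prove. So let $s\notin Z(C)$. Then $h\ge1$ and $c+2\le d$.

If $s$ has no children, put $C_1=C$. Otherwise choose a child $t$ that maximizes $|R(t)\setminus Z(C)|$, and put $C_1=C\cap B(t)$. This maximum is less than $e$, so $C_1$ is hit by induction. For any child $t'$, the set $R(t')\setminus Z(C_1)$ is disjoint from $R(t)\setminus Z(C)$ and is no larger than it. Both sets lie in $R(s)\setminus Z(C)$, and neither contains $s$. Hence
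\begin{equation}
\label{E:Half}
|R(t')\setminus Z(C_1)|\le (e-1)/2<2^{h-1}.
\end{equation}

We now show, by a second induction on $p$, that $C_1\cap B(s,p)$ is hit. The case $p=0$ has just been settled. If $T(s,p)=T(s,p-1)$, then Step 1 applies to $C_1$.

Otherwise position $p$ is claiming, and its student attends some child $t'$. Let $p'$ be the least index with $T(s,p')=T(s,p-1)$. The cell $B(s,p')$ is principal. So $C_1\cap B(s,p')$ is an intersection of at most $c+2$ principal cells, and it is hit because $p'<p$. By \eqref{E:Half}, the induction on $e$ applies to this set and to $t'$, with $c+2$ and $h-1$ in place of $c$ and $h$. Therefore $C_1\cap B(t')\cap B(s,p')$ is hit.

Now apply Step 1 to $C_1\cap B(t')$ at the positions $p'+1,\dots,p$ in turn. Its assumption holds before position $p$ because $T(s,\cdot)$ does not change there. It holds at position $p$ because $t'\in Z(C_1\cap B(t'))$. It follows that $C_1\cap B(s,p)$ is hit. Taking $p=n$ completes Step 2.

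\smallskip
Finally, apply Step 2 with $C=\A$, $c=0$, $s=*$ and $h=d/2$. This is allowed because $|R(*)|\le m+1<2^h$. We conclude that $B(*)=\{M^*\}$ is hit.
\end{proof}

We record three special cases of Theorem \ref{T:Main}.

\begin{cor}
\label{C:Special}
Suppose that preferences and priorities are strict.
\begin{enumerate}
\item If $k=O(\log n/\log\log n)$, then $\E(W)$ can be listed in incremental time $N^2(mn)^{O(1)}$.
\item If the number of schools is fixed, then $\E(W)$ can be listed with polynomial delay for every $W$.
\item Whether the EADAM outcome is the only optimal coalition outcome can be decided in time $(k!)^2(mn)^{O(1)}$.
\end{enumerate}
\end{cor}

\section{Alternatives to EADAM under partial consent}
\label{S:Hardness}

Theorem \ref{T:Main} is most useful when few students refuse consent. When few students \emph{give} consent, Proposition \ref{P:Coalition} suggests a direct search. We try every way of moving one school to the top of each consenting student's list, and we keep the outcomes that are admissible and acyclic. This takes time $m^{|W|}(mn)^{O(1)}$.

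In this section we show that, under the Exponential Time Hypothesis (ETH), both dependences are right up to a logarithmic factor in the exponent. We refer to \cite{Cy15} for the complexity notions.

\begin{theorem}
\label{T:Hard}
Consider the problem of deciding whether the EADAM outcome is the only member of $\E(W)$. The following hold even for strict preferences and one seat per school.
\begin{enumerate}
\item The problem is coNP-complete. Hence, unless $\mathrm P=\mathrm{NP}$, no procedure lists $\E(W)$ for all $W$ in time polynomial in $m$, $n$ and $|\E(W)|$.
\item Under ETH, it cannot be solved in time $2^{o(k)}(mn)^{O(\log mn)}$.
\item Its complement is $\mathrm W[1]$-hard with parameter $|W|$. Under ETH, it cannot be solved in time $f(|W|)(mn)^{o(|W|/\log|W|)}$ for any computable function $f$.
\end{enumerate}
\end{theorem}

\subsection{The construction}
\label{SS:Construction}

A {\bf binary constraint problem} has a nonempty set of variables, each with a nonempty finite domain, and a set of constraints. Each constraint names two distinct variables and a nonempty set of allowed pairs of values. The problem is satisfiable if some choice of values is allowed by every constraint.

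Number the variables, and after them the constraints, as {\bf stages} $1,\dots,w$. Stage $t$ has its own set $O_t$ of {\bf options}. The options of a variable are its values, and the options of a constraint are its allowed pairs. An option of a constraint {\bf requires} the two variable options that appear in it. Variable options require nothing.

We build a school choice problem with the following students: $b_1,\dots,b_w$, a student $y_o$ for each option $o$, and two further students $\alpha$ and $\omega$. The schools are $h_1,\dots,h_{w+1}$, a school $g_o$ for each option $o$, and one further school $s_\omega$. Every school has one seat, and $m=n$. The consent set is
\[ W=\{\alpha,\omega,b_1,\dots,b_w\}. \]

We first specify a matching $M^\circ$. It sends $\alpha$ to $h_{w+1}$ and $\omega$ to $s_\omega$. If $O_t=\{o_1,\dots,o_l\}$, it sends $b_t$ to $g_{o_1}$, sends $y_{o_r}$ to $g_{o_{r+1}}$ for $r<l$, and sends $y_{o_l}$ to $h_t$.

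Student $\omega$ ranks $s_\omega$ last. The other lists begin as follows, and continue arbitrarily:
\[ \begin{array}{rl}
\alpha: & h_1\succ h_{w+1},\\
b_t: & h_t\succ g_{o_l}\succ\dots\succ g_{o_1},\\
y_o\ (o\in O_t): & g_o\succ(\text{the schools $g_{o'}$ with $o'$ required by $o$})\succ h_{t+1}\succ h_1\succ M^\circ[y_o].
\end{array}\]
For the one student with $M^\circ[y_o]=h_1$, the last two entries are merged.

Each school gives top priority to its student under $M^\circ$. It ranks the remaining students in the following order: $\omega$, then the students $b_t$, then the students $y_o$ of the constraint stages, then those of the variable stages, and finally $\alpha$. Orders within these groups are arbitrary.

\subsection{Properties of the construction}

\begin{prop}
\label{P:Reduction}
We have $|\E(W)|\ge2$ if and only if the constraint problem is satisfiable.
\end{prop}

\begin{proof}
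The matching $M^\circ$ is stable, since every school is filled by its student of top priority. Every student other than $\omega$ ranks $s_\omega$ below her school under $M^\circ$. So $\omega$ attends $s_\omega$ in every matching that weakly dominates $M^\circ$, and she then desires every other school. If such a matching is stable, each of these schools must be filled by the only student who has priority over $\omega$ there. Hence $M_0=M^\circ$.

Let $\widehat M$ send each $b_t$ to $h_t$, each $y_o$ to $g_o$, $\alpha$ to $h_{w+1}$, and $\omega$ to $s_\omega$. Everyone except $\alpha$ and $\omega$ has her first choice. So $\widehat M$ is admissible, and it weakly dominates every admissible matching that sends $\alpha$ to $h_{w+1}$. Any other admissible matching sends $\alpha$ to $h_1$, and is worse than $\widehat M$ for $b_1$. Thus $\widehat M\in\E(W)$, and $|\E(W)|\ge2$ exactly when some admissible matching sends $\alpha$ to $h_1$.

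Let $X$ be such a matching. No student $y_o$ attends $M^\circ[y_o]$ under $X$. Indeed, either that school is $h_1$, or she would desire $h_1$, where she has priority over $\alpha$.

We claim that the students of stage $t$ fill exactly $h_{t+1}$ and the schools $g_o$ with $o\in O_t$. By induction on $t$, the school $h_t$ and all schools $g_{o'}$ of earlier stages are taken by $\alpha$ or by students of earlier stages. This leaves only the $|O_t|+1$ stated schools for the $|O_t|+1$ students of stage $t$, and the claim follows.

So $b_t$ attends $g_o$ for some $o\in O_t$, which we call \emph{selected}. Then $y_o$ attends $h_{t+1}$, and the student of every other option in $O_t$ has her first choice. Suppose that a selected option $o$ requires an option $o'$ that is not selected. Then $y_o$ desires $g_{o'}$. This school is filled by $y_{o'}$, who has lower priority there. This is impossible, since $y_o\notin W$. Therefore the selected values satisfy every constraint.

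Conversely, a satisfying choice of values selects one option $o$ in each stage $t$. Send $b_t$ to $g_o$ and $y_o$ to $h_{t+1}$. Give the students of the other options their first choices, and send $\alpha$ to $h_1$ and $\omega$ to $s_\omega$. This matching weakly dominates $M^\circ$. The only students outside $W$ who desire anything are the $y_o$ with $o$ selected. Such a student desires only $g_o$ and the schools of the options required by $o$. Each of these is filled by one of $b_1,\dots,b_w$, and none of them is $M^\circ[y_o]$, so her priority is respected. Hence the matching is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Hard}]
The EADAM outcome lies in $\E(W)$, so the question is whether $|\E(W)|=1$. By Corollary \ref{C:Acyclic}, two distinct members of $\E(W)$ can be verified in polynomial time. So the problem is in coNP.

Three-coloring a graph with $v$ vertices and $e$ edges is a binary constraint problem with $3v+6e$ options. For it, our construction has $k\le n=m=O(v+e)$. Three-coloring is NP-complete, and under ETH it cannot be solved in time $2^{o(v+e)}$ \cite[Ch.~14]{Cy15}. This proves (2) and the first assertion of (1). A listing procedure as in (1) would decide the problem in polynomial time: we would run it for the time allowed when $|\E(W)|=1$, and check whether it has stopped with one output.

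Finding a complete subgraph on $c$ vertices is a binary constraint problem with $w=c+\binom c2$, and it is $\mathrm W[1]$-hard with parameter $c$ \cite[Ch.~13]{Cy15}. Since $|W|=w+2$, the first assertion of (3) follows. Finally, Marx \cite{Ma10} proved that under ETH, Partitioned Subgraph Isomorphism for patterns with $e$ edges cannot be solved in time $f(e)L^{o(e/\log e)}$, where $L$ is the input size. After isolated pattern vertices are removed, this is a binary constraint problem with $w\le3e$. The second assertion of (3) follows.
\end{proof}

\section{Efficient improvements with indifferences}
\label{S:Ties}

A feature of the clique method of \cite{Ak11} is that it allows ties in student preferences. Proposition \ref{P:Cells} relies on strictness, since an indifferent student can enter a school that she does not desire. Under full consent, a different argument gives the same incremental time. Priorities play no role here.

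\begin{theorem}
\label{T:Ties}
Let student preferences be weak orders, and let $M_0$ be any matching, for instance the SOSM outcome after ties are broken. The efficient matchings that weakly dominate $M_0$ can be listed in incremental time $N^2(mn)^{O(1)}$. The same bound holds for listing their distinct rank vectors $(\phi_i(M[i]))_{i\in I}$.
\end{theorem}

We follow the scheme of Lawler, Lenstra and Rinnooy Kan \cite{LLR80}, developed further in \cite{CKS08}, which reduces a listing problem to a restricted problem around one known solution. Provan \cite{Pr94} obtained a similar quadratic bound for the vertices of network polyhedra. The work here lies in solving the restricted problem.

\subsection{Improving the rank of one student}
\label{SS:Restricted}

Put $u_i=\phi_i(M_0[i])$. We consider integer vectors $x$ with $1\le x_i\le u_i$, ordered coordinatewise. We write $x\vee y$ for the coordinatewise maximum, and $e_j$ for the $j$th unit vector.

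Call $x$ {\bf feasible} if some matching $M$ has $\phi_i(M[i])\le x_i$ for all $i$. Feasibility is preserved when $x$ increases, and it is tested by a flow computation. The matchings of Theorem \ref{T:Ties} are exactly those whose rank vector is a minimal feasible vector. Given a feasible $x$, we obtain a minimal feasible vector $\red(x)\le x$ in polynomial time by lowering coordinates, according to a fixed rule, for as long as possible.

Fix a minimal feasible vector $r$ and a student $i$ with $r_i>1$. Put $a=r-e_i$ and
\[ \D=\{x: a\le x\le u,\ x_i=a_i\}. \]
Let $\R=\R(r,i)$ be the set of minimal members among the feasible vectors of $\D$. These describe the minimal concessions by the other students that allow $i$ to improve.

\begin{prop}
\label{P:Restricted}
The set $\R(r,i)$ can be listed with delay $(mn)^{O(1)}$.
\end{prop}

\begin{proof}
Take a matching $M$ with rank vector $r$, and remove $i$ from her seat. Call a school \emph{open} if it now has a free seat. For $x\in\D$, let $G(x)$ be the directed graph with an edge $j\to s$ whenever $\phi_j(s)\le x_j$, and an edge $M[j]\to j$ for each $j\ne i$. By the augmenting path criterion, $x$ is feasible if and only if $G(x)$ has a path from $i$ to an open school. Let $P(x)$ be the set of students reachable from $i$ in $G(x)$. We say that $j$ is \emph{raised} in $x$ if $x_j>a_j$.

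A \emph{state} is a pair $(x,F)$ with $x\in\D$ and $i\in F\subseteq P(x)$, such that every student $j$ raised in $x$ satisfies
\[ j\in F,\qquad x-e_j\text{ is infeasible},\qquad P(x-e_j)\subseteq F. \]
Let $\R[x,F]$ consist of the members of $\R$ that agree with $x$ on $F$. The pair $(a,\{i\})$ is a state, and $\R[a,\{i\}]=\R$.

Let $(x,F)$ be a state, and let $y\in\D$ agree with $x$ on $F$. Then $y\ge x$, because $x$ equals $a$ outside $F$. If $j$ is raised in $x$, then $y-e_j$ and $x-e_j$ agree on $P(x-e_j)$. The same vertices are therefore reachable from $i$ in their two graphs, so
\begin{equation}
\label{E:Needed}
y-e_j\text{ is infeasible}\qquad\text{and}\qquad P(y-e_j)=P(x-e_j).
\end{equation}

This has two consequences. First, if $x$ is feasible, then $\R[x,F]=\{x\}$. Second, let $\bar x$ equal $x$ on $F$ and $u$ elsewhere. Then $\R[x,F]\ne\emptyset$ if and only if $\bar x$ is feasible. Necessity is clear. For sufficiency, take $z\in\R$ with $z\le\bar x$. If $z_j<x_j$ for some $j\in F$, then $j$ is raised in $x$ and $z\le\bar x-e_j$, contrary to \eqref{E:Needed}. So $z\in\R[x,F]$.

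Now suppose that $x$ is infeasible. For each $j\in P(x)\setminus F$ and each $l$ with $a_j<l\le u_j$, let $x'$ be obtained from $x$ by setting $x'_j=l$. If $x'-e_j$ is infeasible, put $F'=P(x'-e_j)$ and call $(x',F')$ a \emph{successor} of $(x,F)$. Since $x\le x'-e_j$, we have
\[ F\cup\{j\}\subseteq P(x)\subseteq F'\subseteq P(x'). \]
Together with \eqref{E:Needed} for $y=x'$, this shows that each successor is a state.

We claim that the sets $\R[x',F']$ of the successors partition $\R[x,F]$. They are clearly subsets of it. They are disjoint, because a member of $\R[x',F']$ agrees with $x'$ on $P(x)$, and this determines $j$ and $l$.

To see that they cover, let $y\in\R[x,F]$, and take a simple path in $G(y)$ from $i$ to an open school. By the minimality of $y$, every student raised in $y$ lies on this path. Since $y\ge x$ and $y\ne x$, there is a first student $j$ on the path with $y_j>x_j$. The path up to $j$ lies in $G(x)$, so $j\in P(x)\setminus F$. Take $l=y_j$. Then $x'-e_j\le y-e_j$ is infeasible, and we obtain a successor $(x',F')$.

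Suppose that $y_{j'}>x'_{j'}$ for some $j'\in F'$. Then $j'\neq j$, and $j'$ lies on the path after $j$. The graph $G(y-e_j)$ contains a path from $i$ to $j'$, because $j'\in P(x'-e_j)$. It also contains the part of our path from $j'$ onward. So $y-e_j$ is feasible, a contradiction. Hence $y\in\R[x',F']$, and the claim holds.

We now search depth first from $(a,\{i\})$. We enter only states with $\R[x,F]\ne\emptyset$, and we output $x$ when it is feasible. A state has at most $mn$ successors. The depth is at most $n$, since $F$ grows at each step. Every branch ends in a new output, so the delay is polynomial.
\end{proof}

\subsection{Description of the procedure}

\begin{itemize}
\item \underline{Round 0}: Start a list with $\red(u)$, and output this vector.
\item \underline{Round $t$}, $t\ge1$: If the list has fewer than $t$ entries, stop. Otherwise let $r$ be entry number $t$. For each $i$ with $r_i>1$, generate the members $x$ of $\R(r,i)$ one at a time. Whenever $\red(x)$ is new, append it to the list and output it.
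\end{itemize}

\begin{proof}[Proof of Theorem \ref{T:Ties}]
Let $r^*$ be a minimal feasible vector. Choose $r$ in the final list so as to minimize
\[ \Delta(r)=\sum_{j\in I}\max\{r_j-r^*_j,0\}. \]
Suppose that $r_i>r^*_i$ for some $i$, and put $a=r-e_i$. The vector $a\vee r^*$ is feasible and belongs to $\D$, so it lies above some $x\in\R(r,i)$. The listed vector $\red(x)$ then satisfies
\[ \Delta(\red(x))\le\Delta(a\vee r^*)=\Delta(r)-1, \]
a contradiction. Hence $r\le r^*$, and so $r=r^*$. Thus every minimal feasible vector is listed.

For the running time, let $x\in\R(r,i)$ and $a=r-e_i$. The vector $a\vee\red(x)$ is feasible, belongs to $\D$, and is at most $x$. So it equals $x$, which shows that $\red$ is injective on $\R(r,i)$. While the list has at most $N$ entries, at most $nN$ pairs $(r,i)$ have been started, and each of them has produced at most $N$ vectors. Proposition \ref{P:Restricted} now gives the incremental time $N^2(mn)^{O(1)}$ for rank vectors.

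To list the matchings, we pause at each new vector $r$ and list all matchings with that rank vector. We assign the students one at a time, and keep a choice only if a flow computation shows that it can be completed. This has polynomial delay. Every vector yields at least one matching, so the same bound holds.
\end{proof}

If $M_0$ leaves everyone unassigned, Theorem \ref{T:Ties} lists all efficient matchings of a house allocation problem with ties and capacities. In this case it replaces the search through $n!$ orders in \cite{KMRZ14} by an output-sensitive procedure.

\section{Conclusion}
\label{S:Conclusion}

The proposal of \cite{Ak11}, that a district should compare the improvements of SOSM before choosing one, can be carried out for the undominated improvements when nearly all families consent. With strict preferences, the cost is then polynomial in the size of the problem and the number of alternatives that the district wishes to see. When few families consent, it can be hard to tell whether there is any undominated alternative to EADAM. The two situations are not symmetric: the uniqueness question is fixed-parameter tractable in the number of students who refuse, while its complement is $\mathrm W[1]$-hard in the number who consent.

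Several questions remain open. Our delay bound is quasi-polynomial in the number of schools, and we do not know whether polynomial delay is possible, even under full consent. Our procedures store all the outcomes that they find, so they may use exponential space. There is a gap between the factor $(k!)^2$ and the lower bound of Theorem \ref{T:Hard}(2). Finally, we have treated partial consent and ties in student preferences separately, and have no comparable bound when both are present.

\end{document}
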